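# What the Kantorovich Potential Embedding Retains Beyond the Mean: A Dimension-Free Criterion and Convexity in the Base Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

For high-dimensional data, linearized Wasserstein dictionary learning encodes a probability measure by its Kantorovich potential from a Gaussian base measure. We ask when this encoding differs from mean pooling. Let $\beta(\mu)$ be the squared distance between the potentials of $\mu$ and of the Dirac mass at its mean, divided by the variance of $\mu$. Let $\kappa(\mu)$ be the fraction of that variance explained by the $W_2$-nearest Gaussian. In every dimension, we show that $\beta$ is at least of order $\kappa^2$ and, for small $\kappa$, at most of order $\log\log(1/\kappa)/\log(1/\kappa)$. The lower bound is sharp, and the upper bound is sharp up to the iterated logarithm. The main tool is a structural result: for every $\mu$ with finite second moment, $\Gamma\mapsto W_2^2(N(0,\Gamma),\mu)$ is convex. In particular, fitting a Gaussian base measure to data in $W_2$ is a convex problem.

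## 1 Introduction

Mallery, Aeron and Murphy [1] learn sparse dictionaries for measure-valued data after embedding each measure into $L^2(\rho)$, for a base measure $\rho$. In high dimension they replace the transport map by the scalar Kantorovich potential, a variant they call LWDL-KP. They apply it to documents, viewed as distributions of transformer activations, with a base measure sampled from a Gaussian.

The usual vector representation of such a document is the mean of its activations. The potential is an injective encoding, so in principle it contains much more. However, dictionary learning only uses $L^2(\rho)$ distances, and these may register little besides the mean. This suggests a question:

> *For which measures does the potential embedding collapse to mean pooling?*

We answer it by a condition on the measure alone, with no reference to its transport map. Our main contributions are:

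1. **Convexity in the base covariance.** The squared Wasserstein distance from a Gaussian to an arbitrary measure is convex in the covariance of the Gaussian (Theorem 3.1).
2. **Gaussian structure cannot be hidden.** If a measure correlates with any Gaussian under any coupling, then its Brenier map from the *standard* Gaussian has a substantial linear part. The exponent in this estimate is optimal (Theorem 3.2, Proposition 3.3).
3. **A criterion for collapse.** The embedding collapses along a sequence of measures exactly when the best Gaussian approximation is asymptotically no better than a Dirac mass (Theorem 3.2).

## 2 Models, Methods, and Related Work

### 2.1 Notation and Background

Let $\gamma=N(0,I_d)$ and $X\sim\gamma$. Norms of vectors, matrices and tensors are Euclidean unless marked otherwise. As in [1], $W_2$ uses the cost $\frac12\|x-y\|^2$.

Let $\mu\in\mathcal P_2(\mathbb R^d)$ have mean $m$ and variance $V=\int\|y-m\|^2d\mu>0$. Its Brenier map is $T_{\gamma\to\mu}=\nabla\phi$, with $\phi$ convex. Its Kantorovich potential $f_{\gamma\to\mu}$ is $\frac12\|x\|^2-\phi$, centered in $L^2(\gamma)$. For $\Gamma\succeq0$, put
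$$F_\mu(\Gamma)=\max\{\mathbb E\langle G,Y\rangle: G\sim N(0,\Gamma),\ Y\sim\mu\},$$
where the maximum is over couplings. Then
$$2W_2^2(N(a,\Gamma),\mu)=\|a-m\|^2+\operatorname{tr}\Gamma+V-2F_\mu(\Gamma).\tag{1}$$

### 2.2 Measuring Collapse

Mean pooling replaces $\mu$ by $\delta_m$. The map embedding always detects this change, since $\|T_{\gamma\to\mu}-T_{\gamma\to\delta_m}\|_{L^2(\gamma)}^2=V$. The share detected by the potential embedding is
$$\beta(\mu)=\frac{\|f_{\gamma\to\mu}-f_{\gamma\to\delta_m}\|^2_{L^2(\gamma)}}{V}.$$
We compare it with
$$\kappa(\mu)=1-\inf_{\nu\text{ Gaussian}}\frac{W_2^2(\mu,\nu)}{W_2^2(\mu,\delta_m)},$$
where degenerate Gaussians are allowed. Least-squares regression of $Y$ on $Z$ gives
$$\kappa V=\sup\{\|\mathbb E[YZ^\top]\|^2:Y\sim\mu,\ Z\sim\gamma\}.\tag{2}$$
We also use the linear part of the Brenier map and its share of the variance:
$$A=\mathbb E[\nabla\phi(X)X^\top],\qquad \ell(\mu)=\|A\|^2/V.$$
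A base measure $N(0,\Gamma)$ with $\Gamma\succ0$ reduces to $\gamma$ on replacing $\mu$ by $(\Gamma^{1/2})_\#\mu$.

### 2.3 Related Work

Stability of potentials was studied in [2], and sharp linear estimates were recently obtained in [3, 4]. These bound distances between potentials from above. They can transfer the value $\beta=1/2$ from a Gaussian to measures very close to it, but give no positive lower bound when $\kappa$ is small.

Collapse is a form of superconcentration [5]. The classical criteria of Talagrand [6] and Benjamini, Kalai and Schramm [7], and their applications to norms [8], are conditions on the function. Our upper bound belongs to that tradition, and we prove it so that the equivalence is self-contained. The main novelty lies in Theorem 3.1 and in the lower bound, which together turn a condition on $\phi$ into a condition on $\mu$.

For Gaussian $\mu$, Theorem 3.1 is the classical concavity of matrix fidelity; see [9]. We do not know of an earlier version for general targets. Convexity of $W_2^2$ under mixtures does not apply, because mixtures of Gaussians are not Gaussian.

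The proofs borrow several ideas:

- Hörmander's $L^2$ method [10], which was adapted to Hessian metrics in [11].
- The combination of a Bochner identity with a hyperbolic quadratic form, as in [12].
- Föllmer's drift [13].
- The operator form of weak monotonicity in [14], iterated in a way modelled on pendent pairs of symmetric submodular functions [15].

## 3 Collapse Bounds for LWDL-KP

Our first result describes how the transport cost depends on a Gaussian base measure. All proofs are in Appendix B.

**Theorem 3.1.** *For every $\mu\in\mathcal P_2(\mathbb R^d)$, the function $F_\mu$ is concave on the positive semidefinite cone. Equivalently, $(a,\Gamma)\mapsto W_2^2(N(a,\Gamma),\mu)$ is convex. Moreover, for all $\Gamma\succeq0$,*
$$F_\mu(\Gamma)\le F_\mu(I)+\tfrac12\langle A,\Gamma-I\rangle.\tag{3}$$

Inequality (3) lets a single Brenier map control the correlation of $\mu$ with every Gaussian. This leads to the criterion.

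**Theorem 3.2.** *Let $\mu\in\mathcal P_2(\mathbb R^d)$ have $V>0$, and let $L=\max\{e,\log(1/\kappa)\}$. Then*
$$\frac{\kappa^2}{196}\le\ell\le\kappa,\qquad\qquad \frac{\kappa^2}{400}\le\beta\le35\,\frac{\log L}{L}.$$
*Hence, for any sequence of measures in any dimensions, $\beta(\mu_n)\to0$ if and only if $\kappa(\mu_n)\to0$.*

The gap between the two bounds cannot be removed.

**Proposition 3.3.** *There is a sequence of measures with $\kappa\to0$ and $\beta\le1100\,\kappa^2$. There is another with $\kappa\to0$ and $\beta\log(1/\kappa)\to1$.*

## 4 Applications

### 4.1 Which Data Survive the Embedding

**Corollary 4.1.**

1. *Suppose an orthogonal projection of $\mu$ is Gaussian and has variance $\theta V$. Then $\beta\ge\theta^2/400$, however the remaining coordinates depend on it.*
2. *Suppose $\mu$ has $N$ atoms, and its top $\lceil\log N\rceil$ principal components have total variance $\theta V$. Then $\kappa\le3\sqrt\theta$, so $\beta\to0$ as $\theta\to0$.*
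3. *Collapse along a sequence is unaffected by replacing the standard Gaussian bases with Gaussian bases of bounded condition number.*

Collapse also controls the learning problem. For data $\mu\sim\Theta$, a dictionary $\mathcal S=(S_j)$ and a penalty $g\ge0$, the LWDL-KP risk is
$$\mathcal R(\mathcal S)=\mathbb E_\Theta\inf_{\lambda\ge0}\Big[\tfrac12\big\|f_{\gamma\to\mu}-\textstyle\sum_j\lambda_jS_j\big\|_{L^2(\gamma)}^2+g(\lambda)\Big].$$
Let $\mathcal R_0$ be the same risk after mean pooling. The square root of twice the infimum is $1$-Lipschitz in the potential. Therefore
$$\big|\sqrt{2\mathcal R(\mathcal S)}-\sqrt{2\mathcal R_0(\mathcal S)}\big|\le\sqrt{\mathbb E_\Theta[\beta V]}$$
for dictionaries of every size.

### 4.2 Learning the Base Measure

Learning the base measure is proposed as future work in [1]. By Theorem 3.1, the natural objective $\mathbb E_\Theta W_2^2(N(a,\Gamma),\mu)$ is convex in $(a,\Gamma)$ for every data distribution. The same holds for the minimization that defines $\kappa$.

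## 5 Conclusion

With a Gaussian base measure, the potential embedding retains a nonvanishing share of the variation around the mean exactly when a Gaussian explains a nonvanishing share of it. Our results concern the Gaussian itself, whereas the experiments in [1] use a finite sample from it. The upper bound decays slowly and gives no numerical prediction at their scale. We leave open the sampled case and the removal of the iterated logarithm.

## A Additional Technical Background

By the Poincaré inequality, $\phi\in L^2(\gamma)$. Let $U_k$ be its $k$-th Hermite coefficient, the symmetric tensor given by $\mathbb E D^k\phi(X)$ for polynomial $\phi$. Then $U_1=m$, $U_2=A$, and
$$V=\sum_{k\ge2}\frac{\|U_k\|^2}{(k-1)!},\qquad \beta V=\sum_{k\ge2}\frac{\|U_k\|^2}{k!}.\tag{4}$$
In particular $\beta\ge\ell/2$. Also $\ell>0$, since $A=0$ forces the convex function $\phi$ to be affine.

The adjoint of $\partial_a$ in $L^2(\gamma)$ is $\partial_a^*=x_a-\partial_a$. It satisfies $\partial_a\partial_b^*=\partial_b^*\partial_a+\mathbf 1_{a=b}$.

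Suppose $\phi$ is smooth, with Hessian $H$. Integrating by parts against cutoffs of $(1+\|x\|^2)^k$ and using $H\succeq0$ shows that $\mathbb E\|H\|(1+\|X\|^2)^k<\infty$ for all $k$. Hence we may integrate by parts twice against polynomials, and $A=\mathbb EH$.

We use three published results.

**(R) Regularity [16].** The Brenier map between two smooth, everywhere positive probability densities on $\mathbb R^d$ is a smooth diffeomorphism of $\mathbb R^d$.

**(F) Föllmer's drift [13].** Let $(B_t)_{t\le1}$ have the law of Brownian motion tilted by a bounded positive density $p(B_1)$. Put $u_t=\mathbb E[\frac{B_1-B_t}{1-t}\mid (B_s)_{s\le t}]$. Then $B_t-\int_0^tu_s\,ds$ is a Brownian motion, and $\mathbb E\int_0^1\|u_t\|^2dt=2KL(p\gamma\,\|\,\gamma)$.

**(K) Matrix Khintchine inequality [17].** For symmetric matrices $N_i$, independent standard Gaussians $g_i$, and integers $q\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum_i g_iN_i\Big)^{2q}\le(2q-1)!!\,\operatorname{tr}\Big(\sum_i N_i^2\Big)^q.$$

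## B Proofs for the Collapse Bounds

### B.1 Preliminary Discussion

The second variation of $F_\mu$ is controlled by the distance from a vector field to the gradients, in a norm weighted by $H$. We bound that distance using a Bochner identity for antisymmetric matrix fields. Because $H$ is a Hessian, all of its derivatives cancel from the identity. This proves Theorem 3.1.

For the lower bound in Theorem 3.2, we add coordinates of a competing Gaussian to the base variable and apply (3). The base variable must first be made independent of those coordinates. A martingale argument shows that the costs of doing so are square summable.

For the upper bound, we control each $U_k$ by $A$, using positivity of the Hessian.

### B.2 Technical Lemmas

For an antisymmetric matrix field $\Omega$, set $(\partial^*\Omega)_i=\sum_a\partial_a^*\Omega_{ia}$. With $N=H\Omega+\Omega H$, also set
$$(\mathcal D\Omega)_{ijk}=\partial_iN_{jk}+\partial_jN_{ki}+\partial_kN_{ij}.$$

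**Lemma B.1.** *Let $\phi$ be smooth with $\epsilon I\preceq H\preceq\epsilon^{-1}I$. Suppose that $\Omega\in L^2(\gamma)$ and that, as distributions, $v=\partial^*\Omega\in L^2(\gamma)$ and $\mathcal D\Omega=0$. Then*
$$\mathbb E\operatorname{tr}(\Omega^\top H\Omega)\le\mathbb E\langle v,Hv\rangle.$$

*Proof.* First let $\Omega\in C_c^\infty$ be any antisymmetric field, and sum over repeated indices. The contraction of $D^3\phi$ with an antisymmetric pair of indices vanishes. Two integrations by parts therefore give
$$\begin{aligned}
\mathbb E\langle v,Hv\rangle&=\mathbb E\,\Omega_{ia}\partial_a(H_{ik}v_k)=\mathbb E\,\Omega_{ia}H_{ik}\,\partial_av_k\\
&=\mathbb E\,\Omega_{ia}H_{ik}\big(\Omega_{ka}+\partial_b^*\partial_a\Omega_{kb}\big)\\
&=\mathbb E\operatorname{tr}(\Omega^\top H\Omega)+\mathbb EQ,
\end{aligned}$$
where $Q=H_{ik}\,\partial_b\Omega_{ia}\,\partial_a\Omega_{kb}$.

Fix a point and choose orthonormal coordinates in which $H=\operatorname{diag}(h_i)$ there. Then $Q=\sum_{i,a,b}h_i\,\partial_b\Omega_{ia}\,\partial_a\Omega_{ib}$. Terms with $a=i$ or $b=i$ vanish, and terms with $a=b$ are nonnegative.

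Group the other terms by unordered triples. For the triple $\{1,2,3\}$, write $r_1=\partial_1\Omega_{23}$, $r_2=\partial_2\Omega_{31}$ and $r_3=\partial_3\Omega_{12}$. Its contribution is $-2p(r)$, where
$$p(r)=h_1r_2r_3+h_2r_1r_3+h_3r_1r_2.$$
The terms involving $D^3\phi$ cancel in the cyclic sum defining $\mathcal D\Omega$, so
$$z:=(\mathcal D\Omega)_{123}=(h_2+h_3)r_1+(h_1+h_3)r_2+(h_1+h_2)r_3.$$
With $\sigma=h_1+h_2+h_3$, we have $p(r-t\mathbf 1)=p(r)-tz+t^2\sigma$. This quadratic is nonpositive when $t$ is the median of $r_1,r_2,r_3$. Its discriminant is therefore nonnegative, that is, $p(r)\le z^2/(4\sigma)$. Summing over triples,
$$\mathbb E\operatorname{tr}(\Omega^\top H\Omega)\le\mathbb E\langle v,Hv\rangle+\epsilon^{-1}\mathbb E\|\mathcal D\Omega\|^2.\tag{5}$$

For $\Omega$ as in the statement, multiply by a cutoff $\chi(x/R)$. Since $H$ is bounded, $\Omega$, $\partial^*\Omega$ and $\mathcal D\Omega$ all converge in $L^2(\gamma)$ as $R\to\infty$. For compactly supported fields, Friedrichs' lemma gives the same convergence under mollification, because $\partial^*$ and $\mathcal D$ are first-order operators with smooth coefficients. Thus (5) extends to $\Omega$. ∎

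**Lemma B.2.** *Let $\phi$ be smooth and convex with $Y=\nabla\phi(X)\in L^2$, and let $S$ be a symmetric matrix. If $v=\partial^*\Omega_0$ for an antisymmetric $\Omega_0\in C_c^\infty$, then*
$$(\mathbb E\langle v,SY\rangle)^2\le\mathbb E\langle v,Hv\rangle\,\operatorname{tr}(SAS).$$

*Proof.* After an integration by parts, each of the three factors depends continuously on $\nabla\phi\in L^2(\gamma)$. Taking a Moreau envelope, mollifying, and adding a small quadratic approximates $\phi$ in this sense. So we may assume $\epsilon I\preceq H\preceq\epsilon^{-1}I$.

Minimize $\mathbb E\operatorname{tr}(\Omega^\top H\Omega)$ over the nonempty closed affine set of antisymmetric $\Omega\in L^2(\gamma)$ with $\partial^*\Omega=v$. For every alternating $3$-tensor field $\Xi\in C_c^\infty$, the variation $\sum_b\partial_b^*\Xi_{iab}$ preserves the constraint. The minimizer therefore satisfies $\mathcal D\Omega=0$.

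Since $SY$ has bounded derivative $SH$,
$$\mathbb E\langle v,SY\rangle=\mathbb E\langle\Omega,SH\rangle=\mathbb E\langle\Omega H^{1/2},SH^{1/2}\rangle.$$
Apply Cauchy–Schwarz and Lemma B.1, noting that $\operatorname{tr}(\Omega H\Omega^\top)=\operatorname{tr}(\Omega^\top H\Omega)$. ∎

**Lemma B.3.** *Suppose in addition that $\nabla\phi$ is a diffeomorphism of $\mathbb R^d$. Writing $\|w\|_H^2=\langle w,Hw\rangle$,*
$$\inf_{f\in C_c^\infty}\mathbb E\|SX-\nabla f(Y)\|_H^2\le\operatorname{tr}(SAS).$$

*Proof.* By Lemma B.2 and the Riesz theorem, there is a field $w$ with $\mathbb E\|w\|_H^2\le\operatorname{tr}(SAS)$ and
$$\mathbb E\langle\partial^*\Omega_0,\,SY-Hw\rangle=0\quad\text{for all antisymmetric }\Omega_0\in C_c^\infty.$$
Thus $S\nabla\phi-Hw$ is curl-free as a distribution, and it equals $\nabla g$ for some $g\in H^1_{\rm loc}$.

Define $f\in H^1_{\rm loc}$ by $f(\nabla\phi(x))=\langle x,S\nabla\phi(x)\rangle-g(x)$. Differentiation gives $H\nabla f(Y)=H(SX+w)$. Hence $f$ satisfies the required bound, and $\mathbb E\|\nabla f(Y)\|_H^2<\infty$.

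It remains to approximate $f$ by $C_c^\infty$ functions in this seminorm. First truncate the values of $f$. Then multiply by $\chi(y/R)$; the term involving the gradient of the cutoff costs $O(\|f\|_\infty^2R^{-2}\operatorname{tr}A)$. Finally, mollify. ∎

### B.3 Proof of Theorem 3.1

The function $F_\mu(\Gamma)$ is continuous in $\Gamma$, and in $\mu$ with respect to $W_2$. So we may assume that $\mu$ has a smooth positive density and work with $\Gamma\succ0$.

A continuous function on an interval is concave if its upper symmetric second derivative is everywhere nonpositive. Moreover,
$$F_\mu(\Gamma_0^{1/2}\Gamma\Gamma_0^{1/2})=F_{(\Gamma_0^{1/2})_\#\mu}(\Gamma).$$
It therefore suffices to bound that derivative for $t\mapsto F_\mu(I+2tS)$ at $t=0$, for each symmetric $S$.

By (R), $\nabla\phi$ is a smooth diffeomorphism. Fix $f\in C_c^\infty$ and put
$$\psi_t=\phi^*+tf,\qquad\phi_t=\psi_t^*,\qquad M_t=(I+2tS)^{1/2}=I+tS-\tfrac12t^2S^2+O(t^3).$$
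Young's inequality gives
$$F_\mu(I+2tS)\le J(t):=\mathbb E\phi_t(M_tX)+\int\psi_t\,d\mu,$$
with equality at $t=0$.

For small $t$, the function $\psi_t$ has positive definite Hessian. The difference $\phi_t-\phi$ is then smooth in $(t,x)$ and vanishes for $x$ outside a fixed compact set. At $t=0$,
$$\partial_t\nabla\phi_t=-H\nabla f(Y),\qquad\partial_t^2\phi_t=\|\nabla f(Y)\|_H^2.$$
The remaining term $\mathbb E\phi(M_tX)$ is smooth in $t$, because the density of $M_tX$ depends smoothly on $t$ in $L^2(\gamma)$. Its derivatives are given by the chain rule, by the integration by parts in Appendix A. Consequently,
$$J''(0)=\mathbb E\|SX-\nabla f(Y)\|_H^2-\operatorname{tr}(SAS).$$
The upper symmetric second derivative is at most $\inf_fJ''(0)$, which is nonpositive by Lemma B.3. This proves concavity, and (1) gives the equivalent statement.

For (3), let $\mu$ be arbitrary. The function $J_0(\Gamma)=\mathbb E\phi(\Gamma^{1/2}X)+\int\phi^*d\mu$ dominates $F_\mu$ and agrees with it at $I$. Differentiating the Gaussian density shows that its gradient at $I$ is $U_2/2=A/2$. By concavity, as $t\downarrow0$,
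$$F_\mu(\Gamma)-F_\mu(I)\le\frac{J_0(I+t(\Gamma-I))-J_0(I)}{t}\longrightarrow\tfrac12\langle A,\Gamma-I\rangle.\qquad∎$$

### B.4 Proof of Theorem 3.2: Lower Bounds

The inequality $\ell\le\kappa$ follows from (2). Since $\beta\ge\ell/2$, both lower bounds follow from $\kappa\le14\sqrt\ell$, which we now prove.

Assume $m=0$, and fix a coupling of $Y\sim\mu$ and $Z\sim\gamma$. By the singular value decomposition, we may rotate $Z$ and choose coordinates so that
$$\mathbb E[YZ^\top]=\operatorname{diag}(c_1,\dots,c_d),\qquad c_1\ge\dots\ge c_d\ge0.$$
Realize $Y=\nabla\phi(B_1)$ for a Brownian motion $B$, with $Z$ conditionally independent of $B$ given $Y$. Let $\xi=(Z+W)/\sqrt2$, where $W\sim\gamma$ is independent of everything else.

**Step 1: decoupling.** For $0\le n\le d$, let $\mathcal G_t^n$ be generated by $(B_s)_{s\le t}$ and $\xi_1,\dots,\xi_n$. Set
$$u_t^n=\mathbb E\Big[\frac{B_1-B_t}{1-t}\,\Big|\,\mathcal G^n_t\Big],\qquad Y^n_t=\mathbb E[Y\mid\mathcal G_t^n],\qquad X^n=B_1-\int_0^1u^n_t\,dt.$$
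Given $\xi_1,\dots,\xi_n$, the law of $B$ is Wiener measure tilted by a bounded positive function of $B_1$. By (F), $X^n$ has law $\gamma$ and is independent of $\xi_1,\dots,\xi_n$. Also, with $\mathsf I$ denoting mutual information,
$$\mathbb E\int_0^1\|u_t^n\|^2dt=2\,\mathsf I(\xi_1,\dots,\xi_n;B_1).$$

For fixed $t$, both $u^n_t$ and $Y^n_t$ are martingales in $n$, and $u^0_t=0$. Orthogonality of increments and the chain rule for information give
$$\mathbb E\int_0^1\|u_t^n-u_t^{n-1}\|^2dt=2\,\mathsf I(\xi_n;B_1\mid\xi_{<n})\le2\,\mathsf I(\xi_n;B_1,Z\mid\xi_{<n})=\log2.$$
Define
$$\lambda_n=\mathbb E\langle Y,X^{n-1}-X^n\rangle=\int_0^1\mathbb E\langle Y_t^n-Y_t^{n-1},\,u_t^n-u_t^{n-1}\rangle\,dt.$$
Cauchy–Schwarz and orthogonality of the increments of $Y^n_t$ yield
$$\sum_n\lambda_n^2\le\log2\int_0^1\sum_n\mathbb E\|Y_t^n-Y_t^{n-1}\|^2dt\le V\log2.\tag{6}$$

**Step 2: testing (3).** Let $P_n$ project onto the first $n$ coordinates, and write
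$$C_n=\sum_{i\le n}c_i,\qquad a_n=\sum_{i\le n}A_{ii},\qquad\Lambda_n=\sum_{i\le n}\lambda_i.$$
For any real $\tau$, the vector $X^n+\tau P_n\xi$ has law $N(0,I+\tau^2P_n)$. Since $\mathbb E\langle Y,B_1\rangle=F_\mu(I)$, inequality (3) gives
$$F_\mu(I)-\Lambda_n+\frac{\tau C_n}{\sqrt2}\le F_\mu(I+\tau^2P_n)\le F_\mu(I)+\frac{\tau^2a_n}2.$$
As this holds for every $\tau$, we obtain $C_n^2\le4a_n\Lambda_n$.

**Step 3: summation.** Hardy's inequality states that $\sum_n(\frac1n\sum_{i\le n}b_i)^2\le4\sum_nb_n^2$. Using $c_n\le C_n/n$, then Cauchy–Schwarz, Hardy's inequality and (6),
$$\sum_nc_n^2\le4\sum_n\frac{a_n}n\cdot\frac{\Lambda_n}n\le16\|A\|\sqrt{V\log2}\le14V\sqrt\ell.$$
Take the supremum over couplings in (2). ∎

### B.5 Proof of Theorem 3.2: Upper Bound

Normalize $V=1$ and put $\alpha=\|A\|=\sqrt\ell$. We will prove
$$\|U_k\|^2\le(2k)^{4k}\,\ell^{1/4}\qquad(k\ge2).\tag{7}$$
The case $k=2$ is immediate. Fix $k\ge3$ with $U_k\ne0$, and an integer $q\ge1$.

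**Notation.** A tensor $S$ of order $j$ has legs $1,\dots,j$. Let $\|S\|_J$ be the operator norm of the flattening whose rows are indexed by the legs in $J$. Let $S[g]$ be the contraction of the last leg with $g$.

Put $S_0=U_k/\|U_k\|$. The Gram matrix of its flattening along one leg has trace one. Choose $s_*$ with $4^{s_*}\ge d$. Let $\Pi_s$ be the spectral projection of this Gram matrix for $(4^{-s-1},4^{-s}]$ if $0\le s<s_*$, and for $[0,4^{-s_*}]$ if $s=s_*$. Then $D=\sum_s2^{-s}\Pi_s$ satisfies $\|D\|^2\le5$.

For $b\in J$, with $\Pi_s^{(b)}$ acting on leg $b$, define
$$|S|_{b,J}=\max_s2^s\|\Pi_s^{(b)}S\|_J,\qquad\|S\|_\star=\max_{b<j}|S|_{b,\{b\}}.$$
By symmetry of $S_0$, we have $\|S_0\|_\star\le1$.

**Lemma B.4.** *Let $S$ have order $j\ge3$, with $\|S\|_\star\le K$. Then $S=\sum_{a<j}S^a$, and there are weights $w_a$ with $\sum_a w_a\le2j$, such that $\|S^a\|\le w_a\|S\|$ and*
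$$|S^a|_{b,\{b\}}\le w_aK,\qquad|S^a|_{b,\{b,j\}}\le w_aK\qquad(b\notin\{a,j\}).$$

*Proof.* For $a\le j-2$, let $G_{a,s}$ be the Gram matrix of the $\{a,j\}$-flattening of $\Pi_s^{(a)}S$. Let $P_a$ be the sum over $s$ of the spectral projections of $G_{a,s}$ for eigenvalues above $K^24^{-s}$. This is an orthogonal projection on legs $a,j$, and it commutes with each $\Pi_s^{(a)}$.

The partial trace over leg $j$ satisfies $\operatorname{tr}_jG_{a,s}\preceq K^24^{-s}\Pi_s$. Hence $\operatorname{tr}_jP_a\preceq I$. By construction, $|(I-P_a)S|_{a,J}\le K$ for $J=\{a,j\}$. The same bound holds for $J=\{a\}$, by taking the partial trace of $(I-P_a)G_{a,s}(I-P_a)\preceq G_{a,s}$.

Next, for any tensor $W$ and any $b\notin\{a,j\}$, we claim that
$$\|P_aW\|_{\{b\}}\le\|W\|_{\{b\}},\qquad\|P_aW\|_{\{b,j\}}\le\|W\|_{\{b\}}.\tag{8}$$
The first bound holds because $P_a$ is a contraction on the column indices.

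The second is the argument of [14]. Index legs $a,b,j$ by $x,y,z$, and the other legs by $e$. Contracting legs $b,j$ of $P_aW$ with a unit vector $\eta$ gives
$$\sum_{z',x,z}(P_a)_{x'z',xz}\Big(\sum_y\eta_{yz'}W_{xyze}\Big).$$
The array in parentheses has norm at most $\|W\|_{\{b\}}$. Viewed as a matrix with row $x'$ and column $(z',x,z)$, $P_a$ has Gram matrix $\operatorname{tr}_jP_a\preceq I$. This proves (8).

Take $S^a=P_aS$ and $w_a=1$ for $a\le j-2$. Take $S^{j-1}=S-\sum_{a\le j-2}P_aS$ and $w_{j-1}=j-2$. For $a\le j-2$, apply (8) to $W=\Pi_s^{(b)}S$. For the last piece and any $b\le j-2$, write $S^{j-1}=(I-P_b)S-\sum_{a\ne b}P_aS$ and use the triangle inequality. ∎

**Lemma B.5.** *Let $S$ be as in Lemma B.4, and let $g\sim\gamma$. There are tensors $S'$ and $E$ of order $j-1$, Borel functions of $(S,g)$, such that $\langle R,S[g]\rangle=\langle R,S'+E\rangle$ for every symmetric tensor $R$, and*
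$$\|S'\|_\star\le2j\sqrt{8q}\,K,\qquad\|S'\|_{L^2}\le2j\|S\|,\qquad\|E\|_{L^2}\le2j\sqrt j\,2^{1-q}\|S\|.$$

*Proof.* Fix $a<j$, a leg $b\notin\{a,j\}$, and $s$. The $\{b\}$-flattening of $\Pi_s^{(b)}S^a[g]$ has the form $M=\sum_ig_iM_i$. By Lemma B.4, both $\sum_iM_iM_i^\top$ and $\sum_iM_i^\top M_i$ have operator norm at most $\nu=w_a^2K^24^{-s}$. Applying (K) to the symmetric dilation of $M$ gives
$$\mathbb E\operatorname{tr}(MM^\top)^q\le(2q\nu)^{q-1}\,\mathbb E\|M\|^2.$$
So the squared singular values exceeding $8q\nu$ have expected sum at most $4^{1-q}\mathbb E\|M\|^2$.

Let $Q_b$ be the orthogonal projection on leg $b$ that removes the corresponding left singular vectors, for all $s$. It commutes with each $\Pi_s^{(b)}$. Put
$$\tilde S^a=\prod_{b\notin\{a,j\}}Q_b\;S^a[g].$$
Projections on different legs commute and are contractions. Thus $\|\tilde S^a\|_{L^2}\le\|S^a\|$, and for $b\ne a$,
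$$|\tilde S^a|_{b,\{b\}}\le\sqrt{8q}\,w_aK,\qquad\|S^a[g]-\tilde S^a\|_{L^2}\le\sqrt j\,2^{1-q}\|S^a\|.$$
Swap legs $a$ and $j-1$ in $\tilde S^a$, and sum over $a$ to define $S'$. Set $E=\sum_a(S^a[g]-\tilde S^a)$. The swaps do not change inner products with symmetric tensors. ∎

**Proof of (7).** Let $g_1,g_2,\ldots\sim\gamma$ be independent, and let $\phi^{(t)}(x)=\mathbb E\phi(x+\sqrt{1-t}\,X)$. For $0\le i\le k-2$, put $t_i=i/(2k)$ and
$$R_i=D^{k-i}\phi^{(t_i)}\Big(\frac{g_1+\dots+g_i}{\sqrt{2k}}\Big).$$
Then $R_0=U_k$. The last tensor $H:=R_{k-2}$ is a positive semidefinite matrix with $\mathbb EH=A$. With $j=k-i$, the Hermite expansion and (4) give
$$\mathbb E\|R_i\|^2=\sum_{n\ge0}\frac{t_i^n}{n!}\|U_{j+n}\|^2\le\max_n\frac{(j+n-1)!}{2^nn!}\le2^j(j-1)!.$$
In particular, $\|R_i\|_{L^2}\le(2k)^{(k-i)/2}$ and $\|H\|_{L^2}\le2$.

If $S$ is square integrable and depends only on $g_1,\dots,g_i$, Gaussian integration by parts gives
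$$\mathbb E\langle R_i,S\rangle=\sqrt{2k}\,\mathbb E\langle R_{i+1},S[g_{i+1}]\rangle.$$
Starting from $S_0$, apply Lemma B.5 successively with $g_1,\dots,g_{k-2}$. This produces errors $E_i$ and a final matrix $M$ such that
$$\|U_k\|=(2k)^{(k-2)/2}\,\mathbb E\langle H,M\rangle+\sum_{i=1}^{k-2}(2k)^{i/2}\,\mathbb E\langle R_i,E_i\rangle.\tag{9}$$
Here
$$\|M\|_\star\le K:=(2k\sqrt{8q})^{k-2},\qquad\|M\|_{L^2}\le(2k)^{k-2},\qquad\|E_i\|_{L^2}\le\sqrt k\,2^{1-q}(2k)^i.$$
By Cauchy–Schwarz, the sum in (9) is at most $(2k)^{3k/2}2^{-q}$.

For the first term, write $M_s=\Pi_sM$, so that $\|M_s\|_{\rm op}\le K2^{-s}$. Then
$$\|M^\top D^{-1}M\|^2=\sum_{s,s'}2^{s+s'}\|M_sM_{s'}^\top\|^2\le2K^2\sum_{s\le s'}2^{s-s'}\|M_s\|^2\le4K^2\|M\|^2.$$
Since $H\succeq0$, we have $\langle H,M\rangle=\langle D^{1/2}H^{1/2},D^{-1/2}MH^{1/2}\rangle$. Hence
$$\langle H,M\rangle^2\le\langle H,D\rangle\,\langle H,M^\top D^{-1}M\rangle\le2K\,\langle H,D\rangle\,\|H\|\,\|M\|.$$
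Take square roots and expectations, and use $\mathbb E\langle H,D\rangle\le\sqrt5\,\alpha$. Substituting into (9),
$$\|U_k\|\le(2k)^{3k/2}\big[(8q)^{k/4}\sqrt\alpha+2^{-q}\big].$$
Choose $q$ with $2^{-q}\le\sqrt\alpha\le2^{1-q}$. Maximizing $q^{k/2}2^{-q}$ shows that $(8q)^{k/2}\sqrt\alpha\le2(3k)^{k/2}$. Therefore
$$\|U_k\|^2\le8(2k)^{3k}(3k)^{k/2}\sqrt\alpha\le(2k)^{4k}\sqrt\alpha,$$
which is (7).

**Conclusion.** Let $n=\lfloor L/(32\log L)\rfloor$. If $n\le1$, then $\beta\le\frac12\le\frac1{n+1}\le32\frac{\log L}L$. Otherwise $\ell\le\kappa=e^{-L}$ and $(2n)^{4n}\le e^{L/8}$. Splitting (4) at degree $n$ gives
$$\beta\le(2n)^{4n}\ell^{1/4}+\frac1{n+1}\le e^{-L/8}+32\frac{\log L}L\le35\frac{\log L}L.\qquad∎$$

### B.6 Proof of Proposition 3.3

**First sequence.** Fix $0<c\le1/4$. Let $\mu$ be uniform on the points $(c\sigma/\sqrt r,\,e_\sigma)\in\mathbb R^r\times\mathbb R^{2^r}$, for $\sigma\in\{\pm1\}^r$, where $(e_\sigma)$ is the standard basis. Then $V=1+c^2-2^{-r}$. Coupling with $Z_i=\sigma_i|W_i|$, for independent standard Gaussians $W_i$, gives $\kappa V\ge2c^2/\pi$. Hence $\kappa\ge c^2/2$.

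By symmetry, the Brenier potential is
$$\phi(x,g)=\max_\sigma\big(c\langle\sigma,x\rangle/\sqrt r+g_\sigma\big).$$
Let $\sigma^*$ be the maximizer. We bound the two terms in
$$\beta V\le\operatorname{Var}\phi=\operatorname{Var}\mathbb E[\phi\mid x]+\mathbb E\operatorname{Var}(\phi\mid x).$$

Nazarov's inequality [18] says that a maximum of $N$ shifted independent standard Gaussians has density at most $\sqrt{2\log N}+2$. Given $x$, omit the $x_i$ term and take the maxima over $\sigma_i=1$ and $\sigma_i=-1$. These maxima $M_\pm$ are i.i.d., so
$$|\mathbb E[\sigma_i^*\mid x]|=\mathbb P\big(|M_+-M_-|<2c|x_i|/\sqrt r\ \big|\ x\big)\le16c|x_i|.$$
The Poincaré inequality now gives $\operatorname{Var}\mathbb E[\phi\mid x]\le256c^4$.

Next let $p_\sigma=\mathbb P(\sigma^*=\sigma\mid x)$. The event $\|x\|_1\le r$ has probability tending to one as $r\to\infty$. On this event,
$$p_\sigma\le\mathbb P(g_\sigma\ge\sqrt r/2)+\mathbb P(\max_\tau g_\tau<\sqrt r)\to0.$$
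Talagrand's inequality [6] gives $\operatorname{Var}(\phi\mid x)\le C\sum_\sigma p_\sigma/(1+\frac12\log(1/p_\sigma))$. Thus $\mathbb E\operatorname{Var}(\phi\mid x)\to0$.

For large $r$ we obtain $\beta\le257c^4\le1100\kappa^2$. Letting $c\to0$ makes $\beta\to0$, and hence $\kappa\to0$ by Theorem 3.2.

**Second sequence.** Take $d=1$ and $\mu=(1-p)\delta_0+p\delta_1$, with $p=\mathbb P(X>u)$. Then $\phi=(x-u)_+$ and $V=p(1-p)$. In one dimension the monotone coupling attains (2), so $\kappa=\ell$. As $u\to\infty$, Gaussian tail asymptotics give $\kappa\sim pu^2$ and $\beta\sim2/u^2$. Since $\log(1/\kappa)\sim u^2/2$, the claim follows. ∎

### B.7 Proof of Corollary 4.1

1. If $P$ is the projection, then $m+P(Y-m)$ is Gaussian and lies at mean squared distance $(1-\theta)V$ from $Y$. Thus $\kappa\ge\theta$, and Theorem 3.2 applies.

2. Put $n=\lceil\log N\rceil$; we may assume $n\le d$. Fix a coupling in (2) and let $C=\mathbb E[YZ^\top]$. Then $CC^\top\preceq\operatorname{Cov}(Y)$, so the singular values of $C$ satisfy $\sum_{i\le n}c_i^2\le\theta V$. The Gaussian entropy inequality gives $\mathbb E\|\mathbb E[Z\mid Y]\|^2\le2\log N$, so $\sum_ic_i\le\sqrt{2V\log N}$. Hence
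$$\sum_ic_i^2\le\theta V+c_n\sum_ic_i\le(\theta+\sqrt{2\theta})V\le3\sqrt\theta\,V.$$

3. If $\Gamma$ has condition number at most $K$, then (2) shows that $\kappa((\Gamma^{1/2})_\#\mu)$ lies between $\kappa(\mu)/K$ and $K\kappa(\mu)$. Apply Theorem 3.2 to both measures. ∎
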